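# A SHORT PROOF OF STRONG CONSISTENCY IN WICKSELL'S CORPUSCLE PROBLEM WITH OCCLUDED SPHERES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Poisson system of spheres in $\mathbb R^{d+1}$ is cut by a hyperplane, and only the union of the section profiles is seen. Heinrich and Werner estimated the diameter distribution function $F$ by a discretized Abel transform. They proved an almost sure uniform rate for bounded diameters and $F$ Hölder continuous of order greater than $1/2$. We give a short proof of their theorem, with the same bandwidth condition and the same rate. It estimates the error only at the grid points, with weight $\sqrt t$, so that an elementary moment bound replaces the exponential inequality and the covering argument. The proof also covers bounded kernels of compact support and finer grids, on which the rate improves.

*2020 Mathematics Subject Classification:* 60D05, 60G55, 62G05, 62G20.

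*Keywords:* Poisson-grain model, exposed tangent points, Abel transform, stereological estimator, uniform strong consistency.

## 1. Introduction and Notation

In Wicksell's corpuscle problem [12] the diameter distribution function (DF) $F$ of a system of spheres has to be recovered from a flat section. We work in any dimension $d\ge1$, take DFs to be left-continuous (so $F(0)=0$), and make two assumptions.

**Condition (Poi).** The centres of the spheres form a stationary Poisson process of intensity $\mu>0$ in $\mathbb R^{d+1}$, independently marked by diameters with DF $F$.

**Condition (H).** There are $B,H>0$ and $0<\gamma\le1/2$ such that $F(B)=1$ and
$$F(t)-F(s)\le H(t-s)^{1/2+\gamma}\qquad\text{for }0\le s<t\le B .$$

This inequality then holds for all $0\le s<t$, and the mean diameter $\Delta$ is positive.

A sphere of diameter $s$ centred at height $z$, $|z|<s/2$, meets $\mathbb R^d\times\{0\}$ in a $d$-sphere of diameter $t=\sqrt{s^2-4z^2}$. This map sends $dz$ to $t(s^2-t^2)^{-1/2}dt$ on $(0,s)$. The profiles therefore form an independently marked Poisson system of intensity $\lambda=\mu\Delta$, whose diameter DF $G$ has the density
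$$g(t)=\frac t\Delta\int_t^B\frac{dF(s)}{\sqrt{s^2-t^2}}\quad(0<t<B),\qquad g(t)=0\quad(t\ge B).\tag{1.1}$$
Since $\int_r^s t\,\big((t^2-r^2)(s^2-t^2)\big)^{-1/2}dt=\pi/2$, Fubini's theorem gives the classical inversion formula
$$V(r):=\int_r^B\frac{g(t)\,dt}{\sqrt{t^2-r^2}}=\frac{\pi}{2\Delta}\,(1-F(r)),\qquad 0\le r\le B.\tag{1.2}$$

Estimation of $F$ from individually measured profiles is treated, for example, in [2] and [3]. If only the union $\Xi$ of the profiles is seen, $G$ can still be estimated by the method of exposed tangent points, developed by Molchanov [9], Molchanov and Stoyan [10], and Heinrich and Werner [5]. An alternative based on contact distances is due to Hug, Last, Pawlas and Weil [7].

Heinrich and Werner [6] combined the tangent point method with a discretization of (1.2) and proved a rate of uniform strong consistency. Their proof is the only one we know. It first establishes uniform convergence of a product density estimator and of the empirical covariance over compact sets, in the line of Heinrich and Liebscher [4]. This uses a covering argument and the Fuk–Nagaev inequality [1]. The Abel sum is then estimated separately for small and large arguments.

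Our proof rests on two observations.

1. The estimator of $F$ uses the estimator of $G$ only at finitely many grid points. A union bound over these points suffices, and no covering is needed.
2. Two exposed tangent points rarely lie a short distance apart in the reference direction. Hence the error in estimating $G(t)$ carries a factor $\sqrt t$, which offsets the singularity of the Abel kernel at the origin.

To see the effect of the second observation, let $h$ be the mesh of the grid. An error $\varepsilon$ in $G$ can cost $\varepsilon/h$ in $V$, whereas an error $\varepsilon\sqrt t$ costs only a multiple of $\varepsilon/\sqrt h$. The accuracy then required of the estimator exceeds its noise level by a power of the window size, so Markov's inequality is enough.

Several ingredients come from [6]: the estimator, the splitting of the window into independent classes of cubes, and the separation of discretization error from sampling error with a summation by parts. Our Lemma 3.1 is a variant of Lemmas 4.1 and 5.2 there. All of these are proved here as needed. Apart from basic properties of Poisson processes, the only result we quote is the Mecke formula.

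Section 2 defines the estimator and states the theorem. Section 3 bounds the error at the grid points, Section 4 completes the proof, and Section 5 shows that the rate is exact. We write $|\cdot|$ for Lebesgue measure and $B_d(x,r)$ for a closed ball. The letter $c$ denotes finite constants which may depend on the model, the kernel, the tuning sequences and the order of a moment, but not on $n$, $t$, $r$ or $y$.

## 2. Preliminaries and Main Result

Fix a unit vector $u\in\mathbb R^d$. Let $K(x,s)=B_d(x+su/2,s/2)$ be the ball with diameter $s$ and *tangent point* $x$. Then
$$\Xi=\bigcup_i K(T_i,D_i),$$
where $\Pi=\{(T_i,D_i)\}$ is a Poisson process with intensity measure $\Lambda=\lambda\,dx\,dG(s)$. The point $T_i$ is *exposed* if it lies in no $K(T_j,D_j)$ with $j\ne i$. Let $\Psi_u$ be the point process of exposed tangent points.

The Mecke formula [8, Chapter 4] states that, for measurable $\phi\ge0$ and $\ell\ge1$,
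$$\mathsf E\sum_{\xi_1,\dots,\xi_\ell\in\Pi}^{\ne}\phi(\xi_1,\dots,\xi_\ell,\Pi)=\int\mathsf E\,\phi\big(\xi_1,\dots,\xi_\ell,\Pi\cup\{\xi_1,\dots,\xi_\ell\}\big)\,d\Lambda^\ell ,\tag{2.1}$$
where the sum runs over tuples of distinct points. We need $\ell=1,2$.

Let $D_0$ have DF $G$, and put $\Xi_0=B_d(o,D_0/2)$ and $C(x)=\mathsf P(o\in\Xi,\,x\in\Xi)$. The Poisson void probabilities give
$$Q(x):=\mathsf P(o\notin\Xi,\,x\notin\Xi)=1-2C(o)+C(x)=\exp\{-\lambda\,\mathsf E|\Xi_0\cup(\Xi_0+x)|\}.$$
Thus $Q$ is bounded away from zero. It is also Lipschitz continuous, because $|(\Xi_0+x)\setminus(\Xi_0+x')|\le B^{d-1}\|x-x'\|$.

Let $f(x)$ be the probability that two balls with tangent points $o$ and $x$ and independent $G$-distributed diameters do not cover each other's tangent point. Since $x\in K(o,s)$ is equivalent to $\|x\|^2\le s\langle x,u\rangle$, we have
$$f(x)=G\big(\|x\|^2/\langle x,u\rangle\big)\qquad\text{if }\langle x,u\rangle>0.\tag{2.2}$$
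Two points inserted into $\Pi$ are both exposed exactly when neither lies in the other's ball and neither lies in $\Xi$. By (2.1), the intensity and the second-order product density of $\Psi_u$ are therefore
$$\lambda_u=\lambda(1-C(o)),\qquad \varrho_u(x)=\lambda^2Q(x)f(x).$$
As $f(tu)=G(t)$, it follows that $G(t)=\Phi(\theta(t))$ for $t>0$, where
$$\theta(t)=\big(\lambda_u,\,C(o),\,C(tu),\,\varrho_u(tu)\big),\qquad \Phi(y_1,y_2,y_3,y_4)=\frac{(1-y_2)^2\,y_4}{y_1^2\,(1-2y_2+y_3)} .$$

With $W_n=[0,n]^d$, a kernel $k$ and bandwidths $b_n>0$, the estimators of [6] are
$$\hat\lambda_{u,n}=\frac{\Psi_u(W_n)}{n^d},\qquad \hat C_n(x)=\frac{|W_n\cap\Xi\cap(\Xi-x)|}{n^d},$$
$$\hat\varrho_{u,n}(x)=\frac1{(nb_n)^d}\sum_{x_1,x_2\in\Psi_u}^{\ne}\mathbf 1_{W_n}(x_1)\,k\Big(\frac{x_2-x_1-x}{b_n}\Big),$$
and
$$\hat G_n(t)=\Phi(\hat\theta_n(t)),\qquad \hat\theta_n(t)=\big(\hat\lambda_{u,n},\,\hat C_n(o),\,\hat C_n(tu),\,\hat\varrho_{u,n}(tu)\big).$$
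Given a positive integer $N_n$, put $h_n=B/N_n$ and $t_i=ih_n$. Define
$$\hat V_n(r)=\sum_{i=j+1}^{N_n}\frac{\hat G_n(t_i)-\hat G_n(t_{i-1})}{\sqrt{t_i^2-r^2}}\qquad\text{for } t_{j-1}\le r<t_j,\ \ 1\le j<N_n,\tag{2.3}$$
and $\hat V_n(r)=0$ for $B-h_n\le r\le B$. The stereological estimator is
$$\hat F_n(r)=1-\hat V_n(r)/\hat V_n(0).$$
Quotients with zero denominator may be given any value. The proof shows that, almost surely, none of those we use has zero denominator once $n$ is large.

**Condition (K).** The kernel $k$ is bounded and measurable, vanishes outside some ball $B_d(o,R)$, and satisfies $\int k(x)\,dx=1$.

**Condition (B$_\beta$).** $b_n\to0$ and $nb_n^{1+\beta}\to\infty$ for some $0<\beta\le2/d$.

**Theorem 2.1.** *Assume* (Poi), (H), (K) *and* (B$_\beta$). *Let $N_n\to\infty$ with $N_n=O(b_n^{-\alpha})$ for some $0<\alpha<d\beta/2$. Then*
$$\sup_{0\le r\le B}|\hat F_n(r)-F(r)|=O(N_n^{-1/2})\qquad\mathsf P\text{-a.s. as }n\to\infty .$$
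*In particular, if $a_n=b_n^{d\beta/2}|\log b_n|^{1/2}$ and $N_n=\lfloor a_n^{-2/3}\rfloor$, then*
$$\sup_{0\le r\le B}|\hat F_n(r)-F(r)|=O(a_n^{1/3})\qquad\mathsf P\text{-a.s. as }n\to\infty .\tag{2.4}$$

Assertion (2.4) is the case $\alpha=d\beta/3$. It is the main theorem of [6], where $k$ is also required to be Lipschitz continuous and $(b_n)$ to be monotone.

**Remark.** In the copy of [6] available to us, the statement of that theorem shows the Hölder exponent $1+\gamma$, which no DF with $F(0)=0$ and $F(B)=1$ satisfies. It also shows $b_n^{d/2}$ in place of $b_n^{d\beta/2}$. We use the values with which the proof in [6] works; see Theorem 4.1 and the proof of Lemma 5.2 there.

## 3. Rate of Almost Sure Convergence of $\hat G_n$ at the Grid Points

The assumptions of Theorem 2.1 are in force from now on. We mostly drop the index $n$ from $b_n$, $h_n$ and $N_n$. The first lemma is the source of the weight $\sqrt t$.

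**Lemma 3.1.** *With $A=(1+H/(2\gamma))/\Delta$ we have $g(t)\le A\sqrt t$ for all $t>0$. Moreover, for $0<t\le B$ and $\|y\|\le t/2$,*
$$f(tu+y)\le ct,\qquad |\varrho_u(tu+y)-\varrho_u(tu)|\le c\sqrt t\,\|y\|.\tag{3.1}$$

**Proof of Lemma 3.1.** For $t<B$, use $s^2-t^2\ge t(s-t)$ in (1.1), then Fubini's theorem and (H):
$$\frac{\Delta g(t)}{\sqrt t}\le\int_t^B\frac{dF(s)}{\sqrt{s-t}}=\int_0^\infty\big(F(t+v^{-2})-F(t)\big)\,dv\le1+H\int_1^\infty v^{-1-2\gamma}\,dv=\Delta A .$$
In particular $G(t)\le At^{3/2}$.

For $x=tu+y$ we have $\langle x,u\rangle\ge t/2$ and $\|x\|\le3t/2$, so that
$$\left|\frac{\|x\|^2}{\langle x,u\rangle}-t\right|=\frac{|\langle x,y\rangle|}{\langle x,u\rangle}\le3\|y\|\le\frac{3t}2 .$$
By (2.2) and the bound on $g$, this gives $|f(x)-G(t)|\le5A\sqrt t\,\|y\|$. The first part of (3.1) follows. So does the second, since $Q$ is Lipschitz continuous and
$$|\varrho_u(x)-\varrho_u(tu)|\le\lambda^2|f(x)-G(t)|+\lambda^2G(t)\,|Q(x)-Q(tu)| .\qquad\square$$

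The next lemma is a form of Rosenthal's inequality [11] for even moments. We include the standard counting proof. Put $I_n=\{0,\dots,n-1\}^d$.

**Lemma 3.2.** *Let $p\ge2$ be even and $m\ge1$ an integer. Let $Y_z$, $z\in I_n$, be random variables which are independent within each residue class of $z$ modulo $m$. Suppose that $\mathsf E|Y_z|^q\le c_0v$ for $q=1,\dots,p$, where $n^dv\ge1$. Then*
$$\mathsf E\Big(\sum_{z\in I_n}(Y_z-\mathsf EY_z)\Big)^p\le c\,(n^dv)^{p/2},$$
*with $c$ depending only on $p,m,d,c_0$.*

**Proof of Lemma 3.2.** By Minkowski's inequality it suffices to treat one of the $m^d$ classes. Expand the $p$-th power. A product in which some index occurs exactly once has mean zero. Every other product has $j\le p/2$ distinct indices. There are at most $cn^{dj}$ such products, and each has mean at most $cv^j$, because $\mathsf E|Y_z-\mathsf EY_z|^q\le2^qc_0v$. The total is at most $c\sum_{j\le p/2}(n^dv)^j\le c(n^dv)^{p/2}$. $\square$

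**Proposition 3.3.** *Almost surely, as $n\to\infty$,*
$$\varepsilon_n:=\max_{1\le i\le N_n}\frac{|\hat G_n(t_i)-G(t_i)|}{\sqrt{t_i}}=O(h_n).$$

**Proof of Proposition 3.3.** Put $\sigma=(nb)^{-d/2}$, $\kappa=2\alpha/(d\beta)<1$ and $\eta=d\beta/(2+2\beta)$. For large $n$ we have $nb^{1+\beta}\ge1$, which gives both $\sigma\le b^{d\beta/2}$ and $\sigma\le n^{-\eta}$. Since $b^\alpha=O(h)$ and $\alpha<1$, we obtain
$$b=o(h),\qquad \sigma^\kappa=O(h),\qquad \sigma\le n^{-\eta}.\tag{3.2}$$
Take $n$ so large that $2Rb$, $b^d$ and $\sigma^2$ are all at most $h$, and let $h\le t\le B$. Then (3.1) applies whenever $\|y\|\le Rb$.

*Step 1: bias.* The first three components of $\hat\theta_n(t)$ are unbiased. For the fourth, the definition of the product density gives $\mathsf E\hat\varrho_{u,n}(tu)=\int k(y)\,\varrho_u(tu+by)\,dy$. By (K) and (3.1),
$$\|\mathsf E\hat\theta_n(t)-\theta(t)\|\le cb\sqrt t.\tag{3.3}$$

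*Step 2: moments.* We claim that, for every even $p\geq 2$,
$$\mathsf E\|\hat\theta_n(t)-\mathsf E\hat\theta_n(t)\|^p\le c\,(\sigma\sqrt t\,)^p.\tag{3.4}$$
Up to a null set, $W_n$ is the disjoint union of the cubes $U_z=z+[0,1)^d$, $z\in I_n$. Hence $n^d\hat\lambda_{u,n}$, $n^d\hat C_n(o)$, $n^d\hat C_n(tu)$ and $(nb)^d\hat\varrho_{u,n}(tu)$ each have the form $\sum_zY_z$, where $Y_z$ is obtained by writing $U_z$ for $W_n$.

In each case the $Y_z$ are identically distributed. Diameters are at most $B$ and $t+Rb\le3B/2$, so $Y_z$ depends only on the points of $\Pi$ with $T_i$ within distance $3B$ of $U_z$. Thus the independence assumption of Lemma 3.2 holds for any fixed integer $m>6B+1$. Let $\nu$ be the number of the $T_i$ within distance $3B$ of $U_o$. It is a Poisson variable whose mean does not depend on $n$ or $t$.

For the first three components, $|Y_o|\le1+\nu$. Lemma 3.2 with $v=1$ bounds their $p$-th central moments by $cn^{-dp/2}$. This suffices, as $n^{-d}=\sigma^2b^d\le\sigma^2t$.

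For the fourth component, $|Y_o|\le cM$, where $M$ counts the pairs of distinct exposed points with $x_1\in U_o$ and $\|x_2-x_1-tu\|\le Rb$. Clearly $M\le\nu^2$. Apply (2.1) with $\ell=2$, and of the requirement that the two points be exposed keep only that neither lies in the other's ball. For every integer $q\ge1$ this yields
$$\mathsf EM^q\le\mathsf E\big[M\nu^{2q-2}\big]\le\lambda^2\,\mathsf E(\nu+2)^{2q-2}\int_{\|y\|\le Rb}f(tu+y)\,dy\le c\,b^dt,$$
by (3.1). Lemma 3.2 applies with $v=b^dt$, because $n^dv=t/\sigma^2\ge1$. It bounds the $p$-th central moment of $\hat\varrho_{u,n}(tu)$ by $c(nb)^{-dp}(n^db^dt)^{p/2}=c(\sigma\sqrt t\,)^p$. This proves (3.4).

*Step 3: conclusion.* By Markov's inequality, (3.4) and (3.2),
$$\sum_{i=1}^N\mathsf P\Big(\|\hat\theta_n(t_i)-\mathsf E\hat\theta_n(t_i)\|>h\sqrt{t_i}\Big)\le\frac ch\Big(\frac\sigma h\Big)^p\le c\,\sigma^{(1-\kappa)p-\kappa}\le\frac c{n^2}$$
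if $p$ is fixed large enough. The Borel–Cantelli lemma, (3.3) and $b=o(h)$ now show that, almost surely for all large $n$,
$$\|\hat\theta_n(t_i)-\theta(t_i)\|\le2h\sqrt{t_i},\qquad i=1,\dots,N .$$
The points $\theta(t)$, $0<t\le B$, form a bounded set on which the denominator $\lambda_u^2Q(tu)$ of $\Phi$ is bounded away from zero. Hence $\Phi$ has bounded gradient on the balls of some fixed radius about these points. Since $2h\sqrt B\to0$, we conclude that almost surely $|\hat G_n(t_i)-G(t_i)|\le ch\sqrt{t_i}$ for all $i$ and all large $n$. $\square$

## 4. Proof of the Main Theorem

What remains is a deterministic estimate.

**Lemma 4.1.** *With $A$ and $\varepsilon_n$ as in Section 3,*
$$\sup_{0\le r\le B}|\hat V_n(r)-V(r)|\le4A\sqrt h+\frac{4\varepsilon_n}{\sqrt h}.$$

**Proof of Lemma 4.1.** Fix $r$ and put $w(t)=(t^2-r^2)^{-1/2}$ for $t>r$. Both $w$ and $|w'|=t^{-2}(1-r^2/t^2)^{-3/2}$ are decreasing. From $t^2-r^2\ge t(t-r)$ we get
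$$\sqrt t\,w(t)\le(t-r)^{-1/2},\qquad \sqrt t\,|w'(t)|\le(t-r)^{-3/2}.\tag{4.1}$$

If $r\ge B-h$, then $\hat V_n(r)=0$, and $0\le V(r)\le2A\sqrt h$ by (4.1) and Lemma 3.1. So let $t_{j-1}\le r<t_j$ with $j<N$. Define $\bar w=0$ on $(r,t_j]$ and $\bar w=w(t_i)$ on $(t_{i-1},t_i]$ for $j<i\le N$. Then $V_n(r):=\int_r^B\bar w g\,dt$ is the sum (2.3) with $G$ in place of $\hat G_n$.

We have $0\le w-\bar w\le w$ throughout, and $w(t)-\bar w(t)\le h|w'(t)|$ for $t>r+h$. By (4.1) and $g(t)\le A\sqrt t$,
$$0\le V(r)-V_n(r)\le A\int_0^hx^{-1/2}dx+Ah\int_h^\infty x^{-3/2}dx=4A\sqrt h .$$

Next put $e_i=\hat G_n(t_i)-G(t_i)$, so that $|e_i|\le\varepsilon_n\sqrt{t_i}$. Summation by parts gives
$$\hat V_n(r)-V_n(r)=w(t_N)e_N-w(t_{j+1})e_j+\sum_{i=j+1}^{N-1}e_i\int_{t_i}^{t_{i+1}}|w'(t)|\,dt .$$
As $t_N\ge t_{j+1}>r+h$, (4.1) bounds each of the first two terms in absolute value by $\varepsilon_n/\sqrt h$. It bounds the sum by $\varepsilon_n\int_h^\infty x^{-3/2}dx=2\varepsilon_n/\sqrt h$. $\square$

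**Proof of Theorem 2.1.** Proposition 3.3 and Lemma 4.1 give $\sup_r|\hat V_n(r)-V(r)|=O(\sqrt{h_n})$ almost surely. In particular $\hat V_n(0)\to V(0)=\pi/(2\Delta)>0$. By (1.2), $V(r)=(1-F(r))V(0)$, and so
$$F(r)-\hat F_n(r)=\frac{\big(\hat V_n(r)-V(r)\big)-(1-F(r))\big(\hat V_n(0)-V(0)\big)}{\hat V_n(0)} .$$
The right-hand side is almost surely $O(\sqrt{h_n})=O(N_n^{-1/2})$, uniformly in $r\in[0,B]$. $\square$

## 5. Concluding Remarks

Under the assumptions of Theorem 2.1, the choice $N_n=\lfloor a_n^{-\kappa}\rfloor$ is admissible for every fixed $0<\kappa<1$ and gives the rate $a_n^{\kappa/2}$. Refining the grid thus replaces the exponent $1/3$ in (2.4) by any exponent below $1/2$.

For each admissible grid, the order $N_n^{-1/2}$ is exact for this estimator. By Proposition 3.3, $\hat G_n(B)-\hat G_n(h_n)\to1$ almost surely. Hence some increment $\hat G_n(t_{j+1})-\hat G_n(t_j)$ with $1\le j<N_n$ is at least $(1+o(1))/N_n$. By (2.3), the jump of $\hat V_n$ at $t_j$ has the size of this increment divided by $(t_{j+1}^2-t_j^2)^{1/2}\le B\sqrt{2/N_n}$. Since $F$ is continuous, the uniform error is at least half of any jump of $\hat F_n$. Therefore
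$$\liminf_{n\to\infty}\,N_n^{1/2}\sup_{0\le r\le B}|\hat F_n(r)-F(r)|\ge\frac{\Delta}{\sqrt2\,\pi B}\qquad\mathsf P\text{-a.s.}$$

The uniform limit theorems for $\hat\varrho_{u,n}$, $\hat C_n$ and $\hat G_n$ over a continuum of arguments in [6] are of independent interest. Our argument neither uses nor reproves them.
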